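\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title[Optimal Rates for Infinitely Mixed fOU Processes]{Optimal Rates of Parameter Estimation for Infinitely Mixed Fractional Ornstein--Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multi-mixed fractional Ornstein--Uhlenbeck process, with unknown mean reversion and possibly infinitely many components, is observed at $N$ times with step $N^{-\beta}$, $0\le\beta\le1$. For every component with an isolated Hurst index we find the exact power of $N$ in the local minimax risk of the index and of the volatility. It is given by an obstacle problem in the complex plane. At a fixed step it is expressed by harmonic measure, and equals $1/2$ if and only if the closure of the other indices has zero capacity. A single moment estimator attains the exponents of all isolated indices other than $1/2$. A Brownian component obeys a different formula. For an extreme index other than $1/2$, with weight bounded below but with no gap, the local minimax risk has order $(\log N)^{-2}$ and we find its exact constant; if $\beta=1$, the index must lie less than $1/4$ above the smallest one.
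\end{abstract}

\maketitle

\section{Introduction and Preliminaries}\label{sect:introduction}

The equation
\begin{equation}\label{eq:Langevin}
\dd U_t=-\lambda U_t\,\dd t+\dd X_t
\end{equation}
goes back to Langevin's description \cite{Langevin} of the velocity of a particle in a liquid. Its solution was studied by Uhlenbeck and Ornstein \cite{UO} for a Brownian force, and by Cheridito, Kawaguchi and Maejima \cite{CKM} for a fractional Brownian motion $X=B^H$. Maleki Almani and Sottinen \cite{AS23} took $X=\sum_{k\ge1}\sigma_kB^{H_k}$, with independent terms, $\sum\sigma_k^2<\infty$ and $H_k\in[H_{\inf},H_{\sup}]\subset(0,1)$. The stationary solution of \eqref{eq:Langevin} is then the multi-mixed fractional Ornstein--Uhlenbeck (mmfOU) process. It is centered Gaussian with spectral density
\begin{equation}\label{eq:sdf}
\frac1{x^2+\lambda^2}\int|x|^{1-2h}c(h)\,\mu(\dd h),\qquad c(h)=\frac{\Gamma(2h+1)\sin\pi h}{2\pi},
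\end{equation}
where $\mu=\sum\sigma_k^2\delta_{H_k}$. We allow any finite positive measure $\mu$ in \eqref{eq:sdf}.

In \cite{AS24} the same authors cut the series after $n$ terms and estimate the remaining $2n+1$ parameters by the generalized method of moments (GMM) of Barboza and Viens \cite{BV}. Their theory concerns a fixed sampling step and their simulations a fixed time interval. The truncation leaves open how accurately a pair $(H_k,\sigma_k)$ can be estimated when all the other components are present.

Much is known for a fixed finite number of components. Cheridito \cite{Cheridito} and van Zanten \cite{vZ} showed that, on a bounded interval, a component cannot be identified if its index exceeds the smallest one by more than $1/4$. Below this threshold Mies and Podolskij \cite{MP} estimate $H_k$ at the rate $N^{-1/2+2(H_k-\min_jH_j)}$. For two components, Chong, Delerue and Mies \cite{CDM} obtain optimal rates in a semimartingale setting, and Cai, Shang and Zhang \cite{CSZ} prove local asymptotic normality for \eqref{eq:Langevin}. At a fixed step, Al-Harby and Mliki \cite{AM} obtain the rate $N^{-1/2}$ and observe that the information degenerates when indices cluster. Semiparametric theory, as in Giraitis, Robinson and Samarov \cite{GRS}, allows an infinite-dimensional remainder. It treats the dominant index only, and uses just a bound on the size of the remainder.

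Let $H_0$ be an isolated point of the support of $\mu$, and let $K\ne\emptyset$ be the rest of the support. The process is observed at $N$ times with step $N^{-\beta}$. In \eqref{eq:Phi} we define an explicit piecewise affine function $\Phi$ of $\Re z$, and we put
\begin{equation}\label{eq:V}
V(z)=\sup\Big\{v(z):\ \begin{array}{l}v\text{ continuous and subharmonic on }\CC,\\ v\le\Phi\text{ on }\CC,\quad v\le0\text{ on }K\end{array}\Big\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, says that for $H_0\ne1/2$ the local minimax risk of both the index and its volatility is
\[
N^{-V(H_0)+o(1)},
\]
where first $N\to\infty$ and then the neighbourhood shrinks. One estimator of $\mu$, which is told neither the number nor the location of the components, attains all these exponents. At a fixed step, $2V(H_0)$ is the probability that a planar Brownian motion started at $H_0$ reaches a certain vertical line before it hits $K$. So the parametric exponent $1/2$ survives exactly when $K$ has zero logarithmic capacity.

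The index $H_0=1/2$ is exceptional. Its volatility has the exponent $V_*=\inf_{j\ge0}V(\frac12-j)$ and the index itself has the exponent $\frac12(V(\frac12)+V_*)$. Both can be strictly smaller than $V(\frac12)$. We also treat the smallest or largest index when no gap separates it from the others. Under the conditions of Theorem~\ref{thm:edge} its risk is an exact constant times $(\log N)^{-2}$, and the constant is again read from $V$.

The lower bounds use the duality between two-point tests and linear estimators, in the spirit of Donoho and Liu \cite{DL} and of Polyanskiy and Wu \cite{PW}, who also evaluate such dual problems by complex analysis. Related power laws for extrapolating completely monotone functions are due to Brown and Grabovsky \cite{BG}. Envelopes like \eqref{eq:V} are familiar from weighted potential theory \cite{ST}. Testing a positive estimate against squares is a device from the theory of moments; see Wu and Yang \cite{WY}.

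Section~\ref{sect:estimation} constructs the estimator and Section~\ref{sect:consistency} bounds its error. The matching lower bounds are in Section~\ref{sect:optimality}. Section~\ref{sect:explicit} computes $V$ in the main cases, and Section~\ref{sect:edge} deals with indices without a gap.

\section{Generalized Method of Moments Estimation}\label{sect:estimation}

Fix $\beta\in[0,1]$ and put
\[
\alpha=N^{-\beta},\qquad T=N\alpha,\qquad L=\log N,\qquad \Lambda=\e^{\sqrt L}.
\]
We observe $U_\alpha,\ldots,U_{N\alpha}$. Thus $\beta=0$ is a fixed step, taken as the unit of time, and $\beta=1$ is the interval $[0,1]$. Fix $M>1$. The parameter set $\Theta$ consists of all $\theta=(\lambda,\mu)$ such that $\mu$ is a positive measure on $[H_{\inf},H_{\sup}]$ and both $\lambda$ and $\mu(\R)$ lie in $[1/M,M]$. It is compact for weak convergence.

We write $A_N\preceq B_N$ if, for every $\delta>0$, $A_N\le N^\delta B_N$ for large $N$. A term $O(N^{-\infty})$ is smaller than every power of $N$. Constants $C$ do not depend on $N$, and $\asymp$ means equality up to such constants. All statements about sequences also apply along subsequences.

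The sample has an even, $2\pi/\alpha$-periodic spectral density. For $0<x\le\pi/\alpha$ it is $f_\theta(x)=\int g_h(x)c(h)\mu(\dd h)$, where
\begin{equation}\label{eq:g}
\begin{gathered}
g_h(x)=\sum_{k\in\Z}\frac{|x+2\pi k/\alpha|^{1-2h}}{(x+2\pi k/\alpha)^2+\lambda^2}
=\frac{x^{1-2h}}{x^2+\lambda^2}+\alpha^{1+2h}A_h(\alpha x),\\
A_h(y)=\sum_{k\ge1}\sum_\pm\frac{(2\pi k\pm y)^{1-2h}}{(2\pi k\pm y)^2+\alpha^2\lambda^2}.
\end{gathered}
\end{equation}
Since $|w^2+\alpha^2\lambda^2|\ge(\Re w)^2$, the function $A_h$ is even, holomorphic and bounded in $|y|<6$. It is bounded below on $[0,\pi]$. Hence, uniformly on $\Theta$, $f_\theta\ge N^{-3}/C$, and $f_\theta$ extends holomorphically with
\begin{equation}\label{eq:analytic}
|f_\theta(y)|\le Cf_\theta(x),\qquad y\in\CC,\quad|y-x|\le x/2.
\end{equation}
In particular, $\log f_\theta$ is uniformly Lipschitz in $\log x$.

As in \cite{AS24,BV}, we match variances of filtered processes. The difference is that we use filters at almost all observable frequencies.

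\begin{dfn}
For $x\in\mathcal X=[\Lambda^4/T,3/\alpha]$ put $m=\Lambda/(\alpha x)$ and
\[
\varphi_j(x)=\sum_{|k|\le mL}\e^{-k^2/(2m^2)}\e^{-ik\alpha x}\,U_{(j+k)\alpha}.
\]
Let $\hat W(x)$ be the average of $|\varphi_j(x)|^2$ over $N/4<j\le3N/4$, and let $W_\theta(x)=\E_\theta|\varphi_j(x)|^2$. The GMM estimator $\hat\theta_N=(\hat\lambda_N,\hat\mu_N)$ is a measurable minimizer over $\Theta$ of
\[
\hat Q_N(\theta)=T\int_{\mathcal X}\bigg(\frac{\hat W(x)}{W_\theta(x)}-1\bigg)^2\dd x .
\]
\end{dfn}

This makes sense for large $N$, because $mL=o(N)$ and $\hat Q_N$ is continuous.

\begin{lmm}\label{lmm:GMM}
Uniformly on $\Theta$, $\PP_\theta(\hat Q_N(\theta)>\Lambda^2)=O(N^{-\infty})$. Moreover, uniformly over all samples and all $\theta,\theta'\in\Theta$ with $\hat Q_N(\theta),\hat Q_N(\theta')\le\Lambda^2$,
\begin{equation}\label{eq:close}
|f_\theta(x)-f_{\theta'}(x)|\preceq f_\theta(x)/\sqrt{Tx},\qquad 1/T\le x\le2/\alpha .
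\end{equation}
\end{lmm}

\begin{proof}
By Poisson summation, the transfer function of the filter on the period $|y-x|\le\pi/\alpha$ is $\sqrt{2\pi}\,m\exp(-\Lambda^2(y/x-1)^2/2)+O(N^{-\infty})$. Also, the integral of $f_\theta$ over a period is bounded. Let $\mathcal Sf(x)$ be the mean of $f(x(1+\xi/\Lambda))$ under the probability density proportional to $\e^{-\xi^2}$ on $[-L,L]$. Then
\[
W_\theta(x)=C_N\frac m\alpha\big(\mathcal Sf_\theta(x)+O(N^{-\infty})\big),\qquad C_N\to2\pi^{3/2},
\]
and $\mathcal Sf_\theta=(1+o(1))f_\theta$. By Parseval's identity and \eqref{eq:analytic}, the covariance matrix of $(\Re\varphi_j,\Im\varphi_j)_j$ has norm at most $Cm^2f_\theta(x)/\alpha\le CmW_\theta(x)$. Its trace is at most $NW_\theta(x)$. Therefore
\[
\operatorname{Var}_\theta(\hat W(x)/W_\theta(x))\le Cm/N=C\Lambda/(Tx),
\]
and $\E_\theta\hat Q_N(\theta)\le C\Lambda L$. A nonnegative Gaussian polynomial $Q$ of degree four satisfies $\PP(Q>u\,\E Q)\le C\e^{-\sqrt u/C}$ (see \cite[Chapters 5 and 6]{Janson}). This proves the first claim.

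For the second, note that
\[
\min(1,|\log(W_{\theta'}/W_\theta)|)\le2|\hat W/W_\theta-1|+2|\hat W/W_{\theta'}-1|.
\]
So the square of the left side has integral at most $C\Lambda^2$ against $T\dd x$. The logarithm is within $o(1)$ of $\log(f_{\theta'}/f_\theta)$, which is Lipschitz in $\log x$, and $Tx\ge\Lambda^4$ on $\mathcal X$. Hence $f_{\theta'}/f_\theta\to1$ uniformly on $\mathcal X$. The Lipschitz property now gives \eqref{eq:close} for $x\le2\Lambda^4/T$.

For larger $x\le2/\alpha$ put $D(u)=(f_{\theta'}-f_\theta)(x\e^u)/f_\theta(x)$. This function is holomorphic and bounded in $|u|<1/3$. In the variable $u$, the operator $\mathcal S$ averages translations by at most $2L/\Lambda$, and we have shown that $\|\mathcal SD\|_{L^2(-1/4,1/4)}\le C\Lambda/\sqrt{Tx}$. With $n=\lceil L^{2/3}\rceil$ write
\[
D=\sum_{k<n}(1-\mathcal S)^k\mathcal SD+(1-\mathcal S)^nD .
\]
On $(-1/8,1/8)$ the sum has $L^2$ norm at most $2^nC\Lambda/\sqrt{Tx}\preceq1/\sqrt{Tx}$. By Cauchy's estimate the last term is at most $(CnL/\Lambda)^n=O(N^{-\infty})$. Finally, each derivative of $D$ is bounded on this interval, so the Gagliardo--Nirenberg inequality gives $|D(0)|\le C_k\|D\|_2^{1-1/(2k)}$ for every $k$. This is \eqref{eq:close}.
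\end{proof}

\section{Rate of Consistency}\label{sect:consistency}

Fix $H_{\inf}<a<b<H_{\sup}$ and a nonempty compact set $K\subset[a,b]$. The numbers $a$ and $b$ will be the extreme Hurst indices. The size of the spectral density and its noise level are then
\[
f_*(x)=\frac{x^{1-2a}+x^{1-2b}}{1+x^2}+\alpha^{1+2a},\qquad s(x)=\frac{f_*(x)}{\sqrt{Tx}} .
\]
For $t\in J=[\beta-1,\beta]$ and $z\in\CC$ define
\begin{equation}\label{eq:Phi}
\begin{gathered}
q(t)=\tfrac12(1-\beta+t)+\min\{2at,\ 2bt,\ t+\beta(1+2a)\},\\
\Phi(z)=\max_{t\in J}\{q(t)-2t\Re z\}.
\end{gathered}
\end{equation}
The function $q$ is concave, and $\Phi\ge q(0)=(1-\beta)/2$. Direct substitution gives
\begin{equation}\label{eq:snr}
\frac{x}{(1+x^2)s(x)}\asymp N^{q(t)}\quad\text{for }x=N^t,\ t\in J.
\end{equation}
Thus $N^{\Phi(h)}$ is the best signal-to-noise ratio of a component with index $h$. We also note that $s(x)\ge\alpha^{1+2a}/\sqrt{\pi N}\asymp s(2/\alpha)$ for $x\le\pi/\alpha$.

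We call the functions $v$ in \eqref{eq:V} \emph{admissible}. They include $0$ and are closed under finite maxima and under $v(z)\mapsto v(\bar z)$. We write
\[
V_0=V(\tfrac12),\qquad V_*=\inf\{V(\tfrac12-j):j=0,1,2,\ldots\}.
\]

\begin{lmm}\label{lmm:kernel}
The map $z\mapsto g_z(x)$ is meromorphic on $\CC$. Its poles are simple, lie in $\{0,-1,-2,\ldots\}$, and have residues independent of $x$. Locally uniformly in $z$,
\begin{equation}\label{eq:gbound}
|g_z(x)/\Gamma(z)|\le Cs(x)N^{\Phi(z)},\qquad1/T\le x\le\pi/\alpha .
\end{equation}
For $j=0,1,2,\ldots$,
\begin{equation}\label{eq:mirror}
g_{1/2-j}(x)=(-\lambda^2)^jg_{1/2}(x)=\frac{(-\lambda^2)^j\,\alpha\sinh\alpha\lambda}{2\lambda(\cosh\alpha\lambda-\cos\alpha x)} .
\end{equation}
\end{lmm}

\begin{proof}
In terms of the Hurwitz zeta function,
\[
A_z(y)+\alpha^2\lambda^2A_{z+1}(y)=(2\pi)^{-1-2z}\sum_\pm\zeta\big(1+2z,1\pm\tfrac y{2\pi}\big).
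\]
The right side has one pole, at $z=0$, with residue independent of $y$. This continues $A_z$ from $\Re z>0$ to $\CC$, describes the poles, and shows that $A_z/\Gamma(z)$ is locally bounded. The first term of $g_z$ in \eqref{eq:g} satisfies \eqref{eq:gbound} by \eqref{eq:snr}. So does the second, because $\alpha^{1+2\Re z}\le Cs(x)N^{q(\beta)-2\beta\Re z}$.

Likewise, $g_z+\lambda^2g_{z+1}$ is a multiple of $\zeta(1+2z,\xi)+\zeta(1+2z,1-\xi)$ with $\xi=\alpha x/(2\pi)$. At $z=\frac12-j$, $j\ge1$, this vanishes, since the Bernoulli polynomial of degree $2j-1$ is odd about $1/2$. The last expression in \eqref{eq:mirror} comes from the spectral density of the sampled Ornstein--Uhlenbeck process.
\end{proof}

\begin{lmm}\label{lmm:spread}
Let $E_N$ be holomorphic, with $|E_N|\le N^C$, in a fixed complex neighbourhood of a nondegenerate compact interval $I$. Let $r$ be continuous on $I$, and let $|E_N(t)|\preceq N^{r(t)}$ locally uniformly in the interior of $I$. Then for every $\delta>0$ there is $\rho>0$ such that, for large $N$,
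\[
|E_N(t+\zeta)|\le N^{r(t)+\delta},\qquad t\in I,\quad\zeta\in\CC,\quad|\zeta|\le\rho .
\]
\end{lmm}

\begin{proof}
Move from $t$ a distance $\rho$ towards the middle of $I$. Around the new point take a disc of radius $\rho_0$, slit along the radius in the same direction. If $\rho<\rho_0$ are small, then $|E_N|\le N^{r(t)+\delta/2}$ on the slit for large $N$. Seen from $t+\zeta$, the circle has harmonic measure $O(\sqrt{\rho/\rho_0})$. Apply the two-constants theorem \cite{Ransford}, with $\rho/\rho_0$ small.
\end{proof}

The next lemma removes the unknown $\lambda$ and the aliasing, and passes from frequencies to holomorphic functions of the Hurst index.

\begin{lmm}\label{lmm:test}
Let $\theta=(\lambda,\mu)$ and $\theta'=(\lambda',\mu')$ in $\Theta$ depend on $N$ and satisfy \eqref{eq:close}. Suppose that $\mu$ is carried by $[a-o(1),b+o(1)]$ and that $\int\cos^2(\pi h)\,\mu(\dd h)\ge1/C$. Put $\eta=c(h)(\mu-\mu')$, and let $g_h$ be formed with $\lambda$.
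\begin{itemize}
\item[(i)] We have $|\int g_h(x)\,\eta(\dd h)|\preceq s(x)$ for $1/T\le x\le2/\alpha$.
\item[(ii)] For every $\delta>0$ there is an integer $R$ with the following property. If $\psi_N$ is holomorphic near the square $\mathcal Q_R=\{|\Re z|,|\Im z|\le R\}$ and $|\psi_N|\preceq N^\Phi$ on $\mathcal Q_R$, then
\[
\Big|\int\psi_N(h)\cos(\pi h)\,\eta(\dd h)\Big|\preceq N^\delta .
\]
In particular, the integral is $\preceq1$ if $\psi_N$ is entire and $|\psi_N|\preceq N^\Phi$ locally uniformly.
\end{itemize}
\end{lmm}

\begin{proof}
The assumptions give $f_\theta,f_{\theta'}\preceq f_*$ and $|f_\theta-f_{\theta'}|\preceq s$.

We use the following observation twice. Let $E_N(t)=P_N(t)+R_N(N^t)$, where $P_N$ is holomorphic in $|t|<3$, $R_N$ is even and holomorphic in $|x|<6/\alpha$, and both are bounded by $N^C$. If $|E_N|\preceq N^r$ on $J$, with $r$ continuous, then Lemma~\ref{lmm:spread} applies on $J$ to
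\[
\tilde P_N(t)=P_N(t+i\pi/L)-P_N(t).
\]
Indeed, $\tilde P_N(t)=E_N(t+i\pi/L)-E_N(t)$ for $\Re t<\beta$. By Lemma~\ref{lmm:spread} for $E_N$, this is $\preceq N^{r(t)}$ on compact subsets of the interior of $J$.

(i) With $x=N^t$ take $E_N=(x^2+\lambda^2)(x^2+\lambda'^2)(f_\theta-f_{\theta'})(x)$, and let $P_N$ be the contribution of the terms $k=0$ in \eqref{eq:g}. Here $r(t)=t+2t_+-q(t)$, so $N^{r(0)}=T^{-1/2}$. At $t_N=(\log\lambda+i\pi/2)/L$ we have $x^2=-\lambda^2$, and
\[
\Re\tilde P_N(t_N)=4(\lambda^2-\lambda'^2)\int\lambda^{1-2h}\cos^2(\pi h)\sin(\pi h)\,c(h)\,\mu(\dd h).
\]
As $t_N\to0\in J$, we obtain $|\lambda-\lambda'|\preceq T^{-1/2}$. Termwise differentiation gives $|\partial_\lambda g_h|\le Cg_h/(1+x^2)$. So replacing $\lambda'$ by $\lambda$ changes $f_{\theta'}$ by an amount $\preceq s$. This proves (i).

(ii) Now take $E_N=(x^2+\lambda^2)\int g_h(x)\eta(\dd h)$ and $r(t)=t-q(t)$. Then $\tilde P_N(t)=-2N^tD(t)$, where
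\[
D(t)=\int N^{-2th}\,\tilde\eta(\dd h),\qquad\tilde\eta=\e^{-i\pi h}\cos(\pi h)\,\eta .
\]
Thus for some $\rho>0$ and large $N$,
\begin{equation}\label{eq:D}
|D(t+\zeta)|\le N^{-q(t)+\delta},\qquad t\in J,\quad|\zeta|\le\rho .
\end{equation}
Choose $R$ with $2\rho(R-1)\ge5$. Take $-R=h_0<\dots<h_n=R$ and $t_1>\dots>t_n$ in $J$ such that $\Phi(h)=q(t_k)-2t_kh$ on $[h_{k-1},h_k]$. By concavity of $q$,
\begin{equation}\label{eq:kink}
\Phi(h_k)=q(t)-2th_k,\qquad t_{k+1}\le t\le t_k .
\end{equation}
Put $\psi(z)=\e^{i\pi z}\psi_N(z)$. The lines $\Re z=h_k$ cut $\mathcal Q_R$ into $n$ rectangles. Integrate $\psi(z)N^{2t_k(z-h)}/(z-h)$ around the $k$th rectangle and add the results. If $\partial_k$ is the part of $\partial\mathcal Q_R$ in that rectangle, we get
\begin{align*}
2\pi i\,\psi(h)={}&\sum_{k=1}^{n-1}2L\int_{h_k-iR}^{h_k+iR}\psi(z)\int_{t_{k+1}}^{t_k}N^{2t(z-h)}\,\dd t\,\dd z\\
&+\sum_{k=1}^n\int_{\partial_k}\psi(z)N^{2t_kz}\,\frac{N^{-2t_kh}}{z-h}\,\dd z .
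\end{align*}
This holds for all $h\in[0,1]$, at the points $h_k$ by continuity. Integrate it against $\tilde\eta$. The first sum contributes $\preceq N^\delta$ by \eqref{eq:D} and \eqref{eq:kink}. In the second, $|\psi(z)N^{2t_kz}|\preceq N^{q(t_k)}$. With $\zeta_z=-\rho\bar z/|z|$ we have
\[
\frac1{z-h}=\frac{N^{2\zeta_z(z-h)}}{z-h}-2L\int_0^{\zeta_z}N^{2\zeta(z-h)}\,\dd\zeta,
\]
and $|N^{2\zeta z}|\le1$ on the segment of integration. Hence
\[
\Big|\int\frac{N^{-2t_kh}}{z-h}\,\tilde\eta(\dd h)\Big|\le CN^{2-2\rho(R-1)}+2L\rho\max_{|\zeta|\le\rho}|D(t_k+\zeta)|.
\]
Since $q\le3$, this is $\preceq N^{-q(t_k)+\delta}$, and (ii) follows.
\end{proof}

Test functions are supplied by H\"ormander's theorem \cite[Theorem 4.4.2]{Hormander}. If $v$ is subharmonic on $\CC$, then $\bar\partial u=\omega$ has a solution with
\begin{equation}\label{eq:Hormander}
\int_\CC|u|^2N^{-2v}(1+|z|^2)^{-2}\le\int_\CC|\omega|^2N^{-2v},
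\end{equation}
provided that the right side is finite. The following consequence is standard.

\begin{lmm}\label{lmm:peak}
Let $v$ be continuous and subharmonic on $\CC$. There are entire functions $\psi_{z_0}$, depending on $N$, with $\psi_{z_0}(z_0)=N^{v(z_0)}$ and $|\psi_{z_0}(z)|\preceq N^{v(z)}$ locally uniformly in $(z_0,z)$. The same bound holds for each derivative.
\end{lmm}

\begin{proof}
Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and put $\chi_N=N^{v(z_0)}\chi(L(z-z_0))$. Solve $\bar\partial u=\bar\partial\chi_N/(z-z_0)$ by \eqref{eq:Hormander}, and set $\psi_{z_0}=\chi_N-(z-z_0)u$. The integral of $|\psi_{z_0}|^2N^{-2v}$ over a compact set is $\preceq1$. Now use the mean value property and Cauchy's estimates on discs of radius $1/L$.
\end{proof}

We can now fix the statistical problem. Let $\theta_0=(\lambda_0,\mu_0)\in\Theta$, where $1/M<\mu_0(\R)<M$ and the support of $\mu_0$ lies in $(H_{\inf},H_{\sup})$ and has at least two points. Let $a$ and $b$ be its smallest and largest points, and let $H_0$ be an isolated point. Write
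\[
\mu_0=\sigma_0^2\delta_{H_0}+\nu_0,\qquad K=\operatorname{supp}\nu_0\not\ni H_0,\qquad K_\varepsilon=K+[-\varepsilon,\varepsilon].
\]

\begin{dfn}\label{dfn:nbhd}
For small $\varepsilon>0$, $\Theta_\varepsilon$ is the set of $(\lambda,\sigma^2\delta_H+\nu)\in\Theta$ such that $\nu\ge0$ is carried by $K_\varepsilon$, and $H$, $\sigma^2$, $\nu(\R)$ are within $\varepsilon$ of $H_0$, $\sigma_0^2$, $\nu_0(\R)$, respectively. We put
\[
(\gamma_H,\gamma_{\sigma^2})=\begin{cases}\big(V(H_0),\ V(H_0)\big),&H_0\ne\frac12,\\[2pt]\big(\frac12(V_0+V_*),\ V_*\big),&H_0=\frac12.\end{cases}
\]
\end{dfn}

If $H_0\ne1/2$, let $\hat\sigma^2$ and $\hat H$ be the mass and the barycenter of $\hat\mu_N$ in the window $I=[H_0-2\varepsilon,H_0+2\varepsilon]$, with $\hat H=H_0$ if the mass is zero. The window selects the component; $\hat\mu_N$ itself does not depend on $\theta_0$ or $\varepsilon$. If $H_0=1/2$, we read $\hat\sigma^2$ and $\hat H$ from a minimizer of $\hat Q_N$ over $\Theta_\varepsilon$.

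\begin{thm}\label{thm:upper}
Let $\tau$ be $H$ or $\sigma^2$. For every $\delta>0$ and all sufficiently small $\varepsilon>0$,
\[
\sup_{\theta\in\Theta_\varepsilon}\PP_\theta\big(|\hat\tau-\tau|>N^{-\gamma_\tau+\delta}\big)=O(N^{-\infty}).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lmm:GMM} we may assume that $\theta$ and the minimizer $\theta'$ satisfy \eqref{eq:close}. If the bound failed for arbitrarily small $\varepsilon$, a diagonal choice would give such pairs along a subsequence, with $\varepsilon=\varepsilon_N\to0$ and $\varepsilon_N\ge1/L$. So it suffices to show that the error is $\preceq N^{-\gamma_\tau}$ for such sequences. Lemma~\ref{lmm:test} applies to them. Every admissible $v$ is at most $o(1)$ on $K_\varepsilon$ and equals $v(H_0)+o(1)$ on $I$.

\emph{The case $H_0\ne1/2$.} Let $v$ be admissible with $v(\bar z)=v(z)$, and take $\psi_{z_0}$ from Lemma~\ref{lmm:peak} for $v/2$. Apply Lemma~\ref{lmm:test}(ii) to $\cos(\pi z)(z-H)^2\psi_{z_0}(z)\overline{\psi_{z_0}(\bar z)}$. The resulting integrand is nonnegative, vanishes at $H$, and is $\preceq1$ on $K_\varepsilon$. Hence
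\[
\int\cos^2(\pi h)(h-H)^2|\psi_{z_0}(h)|^2\,\mu'(\dd h)\preceq1,
\]
uniformly in $z_0\in[0,1]$. By the derivative bound, $|\psi_{z_0}|\ge N^{v(z_0)/2}/2$ on an interval of length $N^{-o(1)}$ around $z_0$. Covering $[0,1]$ by $N^{o(1)}$ shrinking intervals of this kind, we obtain
\begin{equation}\label{eq:stray}
\int(h-\tfrac12)^2(h-H)^2N^{v(h)}\,(\mu+\mu')(\dd h)\preceq1 .
\end{equation}

Let $\phi(h)$ be $1$ or $h-H$, and now take $\psi_H$ from Lemma~\ref{lmm:peak} for $v$. Choose an affine function $l$ such that $\Psi(h)=c(h)\cos^2(\pi h)l(h)\psi_H(h)$ agrees with $N^{v(H)}\phi$ to first order at $H$. Its coefficients are $\preceq1$, so $|\int\Psi\,\dd(\mu-\mu')|\preceq1$ by Lemma~\ref{lmm:test}(ii). Moreover, $|\Psi-N^{v(H)}\phi\mathbf 1_I|$ is $\preceq$ the integrand of \eqref{eq:stray}. On $I$ this is Taylor's formula, and off $I$ it holds because $|h-H|\ge1/L$. Therefore
\[
|\mu'(I)-\sigma^2|+\Big|\int_I(h-H)\,\mu'(\dd h)\Big|\preceq N^{-v(H_0)} .
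\]
Taking the supremum over $v$ proves the claim if $V(H_0)>0$. If $V(H_0)=0$, there is nothing to prove.

\emph{The case $H_0=1/2$.} Now $\mu'=\sigma'^2\delta_{H'}+\nu'$. Put $d=H-\frac12$ and $w=c(H)\sigma^2$, and define $d'$ and $w'$ likewise. Apply Lemma~\ref{lmm:test}(ii) to $(z-H')\psi_H$ and to $(z-H)\psi_{H'}$, and take the supremum over admissible $v$. This gives the first of the bounds
\begin{equation}\label{eq:two}
(|d|+|d'|)\,|d-d'|\preceq N^{-V_0},\qquad|wd-w'd'|\preceq N^{-V_0}.
\end{equation}
For the second, apply it to $\psi_H$. With $\phi(z)=\psi_H(z)\cos(\pi z)/(z-\frac12)$ we get $|wd\,\phi(H)-w'd'\phi(H')|\preceq1$. By the first bound we may replace $\phi(H')$ by $\phi(H)$, whose modulus is $\asymp N^{v(H)}$.

To estimate $w$ we need a test function which does not vanish at $1/2$. Let $x_*=N^{t}$, where $t$ attains the maximum defining $\Phi(\frac12)$, and put
\[
G(z)=N^{V_*}\,\frac{g_z(x_*)-g_z(2/\alpha)}{g_{1/2}(x_*)-g_{1/2}(2/\alpha)} .
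\]
The poles cancel, so $G$ is entire. By \eqref{eq:mirror} and \eqref{eq:snr}, the denominator is at least $s(x_*)N^{\Phi(1/2)}/C$. As $V_*\le\Phi(\frac12)$, Lemma~\ref{lmm:test}(i) gives $|\int G\,\dd\eta|\preceq1$, and \eqref{eq:gbound} gives $|G|\preceq N^\Phi$ locally uniformly. Here and below, removable singularities are handled by the maximum principle on circles of radius $1/L$.

We claim that $|G(z_j)|\preceq N^{V(z_j)}$ at each $z_j=\frac12+j$, $j\in\Z$. For $j\le0$ this follows from \eqref{eq:mirror}. For $j\ge1$ we have $V(z_j)=\Phi(z_j)$. Indeed, $q(\beta-1)+2(1-\beta)\Re z$ is admissible, and it equals $\Phi$ for $\Re z\ge3/2$ because the slopes of $q$ are less than $3$.

Fix $\delta>0$ and take $R$ from Lemma~\ref{lmm:test}(ii). Choose an admissible $v$ with $v(z_j)\ge V(z_j)-\delta$ at all $z_j\in\mathcal Q_R$. Let $l_j$ be the Lagrange polynomials of these nodes, and put
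\[
\Psi=\sum_{z_j\in\mathcal Q_R}G(z_j)N^{-v(z_j)}\,l_j\,\psi_{z_j}.
\]
Then $|\Psi|\preceq N^{v+\delta}$ and $\Psi(\frac12)=N^{V_*}$. The function $(\Psi-G)/\cos\pi z$ is holomorphic and $\preceq N^{\Phi+\delta}$ on $\mathcal Q_R$. Hence $|\int\Psi\,\dd\eta|\preceq N^{2\delta}$, and so $|w\Psi(H)-w'\Psi(H')|\preceq N^{2\delta}$. Write $\Psi(z)=N^{V_*}+(z-\frac12)\Psi_1(z)$. The last difference is then
\[
(w-w')N^{V_*}+(wd-w'd')\Psi_1(H)+w'd'\big(\Psi_1(H)-\Psi_1(H')\big).
\]
Its second and third terms are $\preceq N^\delta$ by \eqref{eq:two}. Thus $|w-w'|\preceq N^{-V_*}$.

Finally, $w'|d-d'|\le|wd-w'd'|+|w-w'||d|$. Multiplying by $|d-d'|$ and using \eqref{eq:two}, we get
\[
|d-d'|^2\preceq N^{-V_0}|d-d'|+N^{-V_0-V_*}.
\]
Since $V_*\le V_0$, this gives $|H-H'|\preceq N^{-(V_0+V_*)/2}$, and then $|\sigma^2-\sigma'^2|\preceq N^{-V_*}$.
\end{proof}

\section{Asymptotic Optimality}\label{sect:optimality}

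In this section $\lambda$ is fixed. The two lemmas hold for any $a$, $b$, $K$ as at the start of Section~\ref{sect:consistency}, and any finite union $K'$ of nondegenerate compact intervals with $K\subset K'\subset[a,b]$. We give $C[1/T,\pi/\alpha]$ the norm $\|u\|_N=L\sup|u|/s$.

\begin{dfn}
A \emph{dual sequence} is a sequence $\psi_N(z)=\ell_N(g_z)$ with $|\psi_N|\le1$ on $K'$, where $\ell_N$ is a linear functional of norm at most $1$ on this space.
\end{dfn}

\begin{lmm}\label{lmm:dual}
If $\psi_N$ is a dual sequence and $z_N\to z_0\notin\{0,-1,\ldots\}$, then $|\psi_N(z_N)|\preceq N^{V(z_0)}$, and the same holds for each derivative. Moreover, $|\psi_N(\frac12)|\preceq N^{V_*}$.
\end{lmm}

\begin{proof}
The functions $u_N=L^{-1}\log^+|\psi_N/\Gamma|$ are subharmonic on $\CC$, and $0\le u_N\le\Phi+o(1)$ locally uniformly by \eqref{eq:gbound}. Given $\delta>0$, Lemma~\ref{lmm:spread} yields $\rho\le\delta$ such that, for large $N$, $u_N\le\delta$ within distance $\rho$ of $K'$. Convolve $u_N$ with a smooth radial probability density supported in $|z|\le\rho$. The convolutions majorize $u_N$ and are locally bounded and equicontinuous. Every subsequential limit $v$ is subharmonic, with $v\le\delta$ on $K$. Also $v\le\Phi+2\delta$, as $\Phi$ is $2$-Lipschitz. So $v-2\delta$ is admissible, and $\limsup u_N(z_N)\le V(z_0)+2\delta$. Cauchy's estimates on circles of radius $1/L$ give the derivatives. The last claim follows from \eqref{eq:mirror}.
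\end{proof}

\begin{lmm}\label{lmm:hide}
Let $H_0\in[a,b]$, and let $\mu_N,\mu_N'$ be positive measures of bounded mass on $[H_{\inf},H_{\sup}]$. Suppose that $\mu_N$ has atoms of mass at least $1/C$ within $o(1/L)$ of $a$ and of $b$. Suppose that $\eta_N=c(h)(\mu_N-\mu_N')$ is carried within $o(1/L)$ of $H_0$, that $\eta_N(\R)\to0$, and that $\int\psi_N\,\dd\eta_N\to0$ for every dual sequence. Then one can add to $\mu_N$ and $\mu'_N$ finitely many atoms in $K'$, of total mass $o(1)$, so that the total variation distance between the laws of the two samples tends to $0$.
\end{lmm}

\begin{proof}
Let $\mathfrak p(u)$ be the infimum of $|\xi|(\R)+\|u-\int g_h\,\xi(\dd h)\|_N$ over finitely supported signed measures $\xi$ on $K'$. This is a seminorm, with $\mathfrak p\le\|\cdot\|_N$ and $\mathfrak p(g_h)\le1$ for $h\in K'$. By the Hahn--Banach theorem, $\mathfrak p(\int g_h\,\dd\eta_N)=\int\psi_N\,\dd\eta_N$ for some dual sequence. So there are $\xi_N$ such that
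\[
|\xi_N|(\R)\to0,\qquad\|\Delta\|_N\to0,\qquad\text{where }\Delta=\int g_h\,(\eta_N-\xi_N)(\dd h).
\]
Add $\xi_N^-/c$ to $\mu_N$ and $\xi_N^+/c$ to $\mu_N'$. The new spectral densities satisfy $f-f'=\Delta$. Let $\Sigma$ and $\Sigma'$ be the covariance matrices of the samples. By the formula for the Gaussian Kullback--Leibler divergence, it suffices to show that $\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}$ tends to $0$ in Frobenius norm.

Put $\mathbf e(x)=(\e^{ij\alpha x})_{j=1}^N$, $k(x,y)=\mathbf e(x)^*\Sigma^{-1}\mathbf e(y)$ and $\tilde x=\max(|x|,1/T)$. We first prove a Christoffel function bound of the type in \cite{MT}:
\begin{equation}\label{eq:Christoffel}
k(x,x)\le CT/f_*(\tilde x),\qquad|x|\le\pi/\alpha .
\end{equation}
The left side is the supremum of $|p(x)|^2/\int|p|^2f$ over linear combinations $p$ of the entries of $\mathbf e$. Each such $p$ is reproduced by convolution with $\mathcal K(y)=\frac\alpha{2\pi}\sum_j\chi(j/N)\e^{ij\alpha y}$, where $\chi\in C_c^\infty(\R)$ equals $1$ on $[0,1]$. Hence $k(x,x)\le\int|\mathcal K(x-y)|^2f(y)^{-1}\dd y$. With distances taken modulo $2\pi/\alpha$,
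\[
|\mathcal K(x-y)|\le CT(1+T|x-y|)^{-4},\qquad f_*(\tilde x)/f_*(\tilde y)\le(1+T|x-y|)^3 .
\]
The atoms near $a$ and $b$ give $f(y)\ge f_*(\tilde y)\min(1,T|y|)^{1-H_{\inf}}/C$. These three bounds imply \eqref{eq:Christoffel}.

Now split $\Sigma-\Sigma'=\int\mathbf e\mathbf e^*\Delta$ at $|x|=1/T$. Since $\int|k(x,y)|^2f(y)\dd y=k(x,x)$, the Cauchy--Schwarz inequality bounds the squared norm of the part $|x|\ge1/T$ by
\[
\int_{|x|\ge1/T}\frac{\Delta(x)^2}{f(x)}\,k(x,x)\,\dd x\le C\int_{1/T}^{\pi/\alpha}\frac{\Delta(x)^2}{s(x)^2}\,\frac{\dd x}x\to0 .
\]
The norm of the other part is at most $CTf_*(1/T)^{-1}\int_0^{1/T}|\Delta|$. For $h$ within $1/L$ of $[a,b]$, the integrals of $g_h$ and of $|\partial_hg_h|/L$ over $(0,1/T)$ are at most $Cf_*(1/T)/T$. So this norm is at most
\[
C\Big(|\xi_N|(\R)+|\eta_N(\R)|+L\int|h-H_0|\,|\eta_N|(\dd h)\Big)\to0 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
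Let $\beta\in[0,1]$, and let $\theta_0$, $H_0$, $\Theta_\varepsilon$ and $\gamma_\tau$ be as in Definition~\ref{dfn:nbhd}. For $\tau=H$ and $\tau=\sigma^2$ put
\[
\mathcal R_N(\varepsilon)=\inf_{\tilde\tau}\sup_{\theta\in\Theta_\varepsilon}\E_\theta|\tilde\tau-\tau|,
\]
where the infimum is over all estimators. Then
\[
\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}\frac{-\log\mathcal R_N(\varepsilon)}{\log N}
=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\frac{-\log\mathcal R_N(\varepsilon)}{\log N}=\gamma_\tau .
\]
\end{thm}

\begin{proof}
The estimators of Theorem~\ref{thm:upper} are bounded, so that theorem bounds the risk from above. For the converse fix $\varepsilon,\delta>0$. Let $K'=K_\varepsilon\cap[a,b]$, $\lambda=\lambda_0$ and $\nu=\nu_0+\frac\varepsilon4(\delta_{\min K}+\delta_{\max K})$. We apply Lemma~\ref{lmm:hide} to
\[
\mu_N=\frac{w}{c(H)}\delta_H+\nu,\qquad\mu_N'=\frac{w'}{c(H')}\delta_{H'}+\nu,\qquad w=c(H_0)\sigma_0^2 .
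\]
For the choices below, the only condition that needs checking is $w\psi_N(H)-w'\psi_N(H')\to0$. The two resulting parameters lie in $\Theta_\varepsilon$ for large $N$, and the two-point inequality gives $\mathcal R_N(\varepsilon)\ge(\frac12-o(1))|\tau-\tau'|$.

For $\tau=\sigma^2$ take $H=H'=H_0$ and $w'=w+N^{-\gamma_\tau-\delta}$. For $\tau=H$ and $H_0\ne1/2$ take $w'=w$, $H=H_0$ and $H'=H_0+N^{-\gamma_\tau-\delta}$. In both cases the condition follows from Lemma~\ref{lmm:dual}.

For $\tau=H$ and $H_0=1/2$ take $H=\frac12+d$ and $H'=\frac12+d'$, where
\[
d=N^{-(V_0-V_*)/2-\delta},\qquad d'=d(1+N^{-V_*-\delta}),\qquad w'd'=wd .
\]
Write $\psi_N(z)=\psi_N(\frac12)+(z-\frac12)\phi_N(z)$. Then
\[
w\psi_N(H)-w'\psi_N(H')=(w-w')\psi_N(\tfrac12)+wd\big(\phi_N(H)-\phi_N(H')\big).
\]
By Lemma~\ref{lmm:dual} this is $\preceq N^{-\delta}+d(d'-d)N^{V_0}\preceq N^{-\delta}$, while $H'-H=N^{-\gamma_H-2\delta}$. Let $\delta\downarrow0$.
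\end{proof}

\begin{rem}
The parameters in the lower bound share the value $\lambda_0$, and their measures differ from $\mu_0$ by finitely many atoms. So knowing $\lambda$ does not improve the exponents. If $\mu_0$ is discrete, the theorem also holds within the countable mixtures of \cite{AS23}. We do not determine the subpolynomial factors.
\end{rem}

\section{Explicit Exponents}\label{sect:explicit}

\begin{thm}\label{thm:explicit}
Let $K\subset[a,b]$ be nonempty and compact, and let $Z$ be a planar Brownian motion started at $z\notin K$.
\begin{itemize}
\item[(i)] If $K$ has zero logarithmic capacity, then $V(z)=\Phi(z)$ for every $\beta$.
\item[(ii)] If $\beta=0$, $h_c=\max(b,\frac12)+\frac14$ and $\Re z<h_c$, then
\[
V(z)=\tfrac12\,\PP\big(\Re Z\text{ reaches }h_c\text{ before }Z\text{ hits }K\big).
\]
In this case each exponent in Theorem~\ref{thm:main} equals $1/2$ if and only if $K$ has zero capacity.
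\item[(iii)] If $\beta=1$, $h_c=a+\frac14$ and $\Re z<h_c$, then $V(z)=2\,\E\Re(Z_S-z)$, where $S$ is the first time that $Z\in K$ or $\Re Z=h_c$. For $\Re z\ge h_c$ we have $V(z)=0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) By Evans' theorem \cite{Ransford}, some probability measure on $K$ has a logarithmic potential $p$ equal to $-\infty$ exactly on $K$. Let $p'$ be the potential of the uniform law on a vertical segment along which $\Phi$ has a kink. Then $p'$ is continuous and $p-p'\le C$. For small $\delta>0$ the function $\Phi-\delta p'$ is subharmonic, so $\max(0,\Phi+\delta(p-p'-C))$ is admissible. Let $\delta\downarrow0$.

(ii) Here $\Phi=\max(\frac12,l)$ with $l(z)=\frac12+2(\Re z-h_c)$. For admissible $v$, the function $v_+$ is bounded on $\Re z\le h_c$, and optional stopping gives the upper bound. Conversely, let $v$ be the right side of the formula for the regular set $K'=K_\varepsilon\cap[a,b]$. Extend it by $0$ on $K'$ and by $l$ on $\Re z\ge h_c$. Since $l\le0$ on $K'$, the maximum principle gives $v\ge l$. So $v$ has the sub-mean property on the line $\Re z=h_c$, and it has it on $K'$ because $v\ge0$. Thus $v$ is admissible. A path that reaches the line without hitting $K$ also avoids $K'$ for small $\varepsilon$, which gives the formula. The last claim holds because the compact sets that $Z$ almost surely avoids before reaching the line are those of zero capacity.

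(iii) Here $\Phi=2(h_c-\Re z)_+$, and the formula reads $V(z)=\Phi(z)-\E\Phi(Z_S)$. For admissible $v$, the function $v-\Phi$ is subharmonic and nonpositive on $\Re z<h_c$. Optional stopping gives the upper bound. The same expression for $K'$ is nonnegative, because $\Phi(Z)$ is a nonnegative martingale until the line is reached. Extended by $0$, it is admissible. The stopping times converge to $S$ as $\varepsilon\downarrow0$.
\end{proof}

\begin{rem}
Part (i) covers finite mixtures and every mixture whose indices have a countable closure. There both exponents equal $\Phi(H_0)$, also at $H_0=1/2$, because $\Phi(\frac12)\le\frac12+\beta(1+2a)\le\Phi(\frac12-j)$ for $j\ge1$. For $\beta=1$ this agrees with the powers in \cite{MP}. For the indices $(0.3,0.5,0.7)$ simulated in \cite{AS24}, the exponents are $(\frac12,\frac1{10},0)$ on $[0,1]$ and $(\frac12,\frac12,\frac12)$ at a fixed step. By contrast, if the other indices are dense in an interval, the fixed-step exponent is strictly below $1/2$, however fast their weights decay.
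\end{rem}

\begin{rem}
Let $\beta=0$ and $K=[h_c-y_2,h_c-y_1]$. Solving the Dirichlet problem in (ii) gives
\begin{equation}\label{eq:elliptic}
V(h_c-y)=\frac12-\frac{F(y)}{2F(y_1)},\qquad F(y)=\int_0^y\frac{\dd r}{\sqrt{(y_1^2-r^2)(y_2^2-r^2)}},
\end{equation}
for $0<y\le y_1$. The values for $y\ge y_2$ follow from the conformal symmetry $y\mapsto y_1y_2/y$.

Take $H_0=1/2$ and $K=[0.1,0.2]$, so that $h_c=3/4$. The point $1/2$ corresponds to $y=0.25$. The point $-1/2$ corresponds to $y=1.25$, which is equivalent to $y=0.286$. As \eqref{eq:elliptic} decreases strictly in $y$, we have $V_*<V_0$, and so
\[
\gamma_{\sigma^2}<\gamma_H<V(\tfrac12).
\]
Thus the separate formula for the Brownian component is necessary.
\end{rem}

\section{Extreme Indices without a Gap}\label{sect:edge}

Now let $K=[a,b]$, and let $H_0$ be $a$ or $b$. These indices describe the roughness and the memory of the process. Assume that $H_0\ne1/2$ and $\Phi(H_0)>0$. The second condition fails only if $\beta=1$ and $H_0=b\ge a+1/4$.

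Fix $\varpi\in(1/M,1)$. Let $\Theta^\varpi_\varepsilon$ consist of all $\theta\in\Theta$ for which there is $H$ with $|H-H_0|\le\varepsilon$ such that $\mu$ is carried by the closed interval between $H$ and the other endpoint of $K$, and
\[
\mu(\{H\})\ge\varpi,\qquad\mu(\R)\le1 .
\]

\begin{thm}\label{thm:edge}
Under these assumptions $V(h)\sim\kappa\sqrt{|h-H_0|}$, for some $\kappa>0$, as the real variable $h$ tends to $H_0$ from outside $K$. Both the lower and the upper limit, as $N\to\infty$, of
\[
(\log N)^2\,\inf_{\tilde H}\sup_{\theta\in\Theta^\varpi_\varepsilon}\E_\theta|\tilde H-H|
\]
tend to $2\kappa^{-2}\arcosh^2(\varpi^{-1/2})$ as $\varepsilon\downarrow0$.
\end{thm}

\begin{proof}
We treat $H_0=a$. For $H_0=b$, reverse the signs of $z-H_0$ and $z-H'$ and exchange the roles of the endpoints.

\emph{The shape of $V$.} By the two-constants theorem, $V$ tends to $0$ at $K$. So $\sup_DV<\inf_D\Phi$ for a small disc $D$ around $a$. The Poisson modification in $D\setminus K$ of a nonnegative admissible function is then admissible, and $V$ is harmonic in $D\setminus K$ by Perron's argument. It is positive there by Theorem~\ref{thm:explicit}, since for $\beta<1$ the function $\Phi$ is at least $1-\beta$ times its version for $\beta=0$. Thus $V(a+\zeta^2)$ is positive and harmonic in an upper half-disc and vanishes on the diameter. By reflection,
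\begin{equation}\label{eq:sqrt}
V(z)=(\kappa+o(1))\,|\Im\sqrt{z-a}|\quad\text{as }z\to a,\qquad\kappa>0 .
\end{equation}

\emph{Upper bound.} Estimate $H$ by the midpoint of its range on the set $\{\theta\in\Theta_\varepsilon^\varpi:\hat Q_N(\theta)\le\Lambda^2\}$, or by $a$ if this set is empty. Fix $\kappa'\in(0,\kappa)$. As in Theorem~\ref{thm:upper}, it suffices to prove
\begin{equation}\label{eq:cosh}
\varpi\cosh^2\big(\tfrac12\kappa'L\sqrt{H'-H}\big)\le1+o(1)
\end{equation}
whenever $\varepsilon_N\to0$ and $\theta,\theta'\in\Theta^\varpi_{\varepsilon_N}$ satisfy \eqref{eq:close} and $H\le H'$. Consider the entire function
\[
\Pi(z)=N^{-(z-H')}\cos^2\big(\tfrac12\kappa'L\sqrt{z-H'}\big).
\]
It is nonnegative on $\R$ and at most $1$ on the support of $\mu'$. So \eqref{eq:cosh} follows once we know that $\int\Pi\,\dd(\mu-\mu')\to0$.

By \eqref{eq:sqrt}, for small $r$ the function $\kappa'|\Im\sqrt{z-a}|-\Re(z-a)$ is strictly less than $V$ on the annulus $r\le|z-a|\le4r$. It is also strictly less than $\Phi$ on the disc $|z-a|\le4r$. By compactness there are an admissible $v$ and $\delta>0$ such that $|\Pi|\preceq N^{v-\delta}$ on the annulus and $|\Pi|\preceq N^{\Phi-\delta}$ on the disc.

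Let $\chi$ be smooth, supported in this disc, and equal to $1$ for $|z-a|\le3r$. Put $\phi=\chi\Pi/(c(z)\cos\pi z)$, solve $\bar\partial u=\bar\partial\phi$ by \eqref{eq:Hormander}, and let $\psi=\phi-u$. Then $\psi$ is entire. The mean value property gives $|u|\preceq N^{v-\delta}$ for $|z-a|\le2r$, and $|\psi|\preceq N^{v-\delta}$ locally uniformly for $|z-a|\ge2r$. Hence $|\psi|\preceq N^{\Phi-\delta}$, and $\int\psi\cos(\pi h)\,\dd\eta\to0$ by Lemma~\ref{lmm:test}(ii). On $[a-\varepsilon_N,b]$ we have $v\le o(1)$, so $c(h)\cos(\pi h)\psi(h)-\Pi(h)\to0$ uniformly there. This proves \eqref{eq:cosh}.

\emph{Lower bound.} Fix $0<y<2\arcosh(\varpi^{-1/2})$ and put $p_k=y\sinh y/(y^2+k^2\pi^2)$. If $F$ is even and entire with $|F(\zeta)|\le\e^{|\Im\zeta|}$, then summing the residues of $F(\zeta)/((\zeta^2+y^2)\sin\zeta)$ gives the classical interpolation formula
\begin{equation}\label{eq:interp}
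F(iy)=\sum_{k\in\Z}(-1)^kp_kF(k\pi).
\end{equation}
The choices $F=1$ and $F=\cos^2(\zeta/2)$ show that
\[
1+\sum_{k\text{ odd}}p_k=\sum_{k\text{ even}}p_k=\cosh^2(y/2)<1/\varpi .
\]
Put $h(\zeta)=a+\zeta^2/(\kappa L)^2$. With a small fixed $\delta>0$ and sums over $|k|\le L^{1/4}$, let
\[
\mu_N=\varpi\delta_{h(iy)}+\varpi\sum_{k\text{ odd}}p_k\delta_{h(k\pi)}+\delta\cdot\delta_b,\qquad
\mu_N'=\varpi\sum_{k\text{ even}}p_k\delta_{h(k\pi)}+\delta\cdot\delta_b .
\]
Since $p_0\ge1$, both belong to the class for large $N$, even after mass $o(1)$ is added on $K'=K$.

Let $\psi_N$ be a dual sequence. By Lemma~\ref{lmm:dual}, $\log|\psi_N|-LV\le o(L)$ on a small circle around $a$, and this difference is nonpositive on $K$. The two-constants theorem gives $\log|\psi_N(z)|\le LV(z)+o(L)\sqrt{|z-a|}$ inside the circle. By \eqref{eq:sqrt}, the functions $\psi_N(h(\zeta))$ form a normal family, and every limit $F$ is even and entire with $|F(\zeta)|\le\e^{|\Im\zeta|}$. As $|\psi_N|\le1$ on $K$, dominated convergence and \eqref{eq:interp} give $\int\psi_N\,\dd\eta_N\to0$, and likewise $\eta_N(\R)\to0$. By Lemma~\ref{lmm:hide}, the risk is at least $(\frac12-o(1))y^2/(\kappa L)^2$. Let $y\uparrow2\arcosh(\varpi^{-1/2})$.
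\end{proof}

\begin{rem}
For the roughness on $[0,1]$, with $b\ge a+1/4$, Theorem~\ref{thm:explicit}(iii) gives $V(h)=2\sqrt{(a+\frac14-h)^2-\frac1{16}}$ for $h<a$. So $\kappa^2=2$, and the local minimax risk is asymptotically
\[
\frac{\arcosh^2(\varpi^{-1/2})}{(\log N)^2}.
\]
At a fixed step, \eqref{eq:elliptic} gives $\kappa^{-2}=2(h_c-H_0)(1-k^2)\mathbf K(k)^2$ at both endpoints. Here $k=(h_c-b)/(h_c-a)$, and $\mathbf K(k)$ is the complete elliptic integral of the first kind with modulus $k$.
\end{rem}

\end{document}
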